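# On the Negative Value of Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinberg, Papadimitriou and Raghavan proposed paying the users of a collaborative filtering system their Shapley values. We ask whether every user would accept, and if not, who would refuse. We work in their random model with a single type, $n\to\infty$ users, $m\ge\log^{10}n$ items, a fixed noise rate $0<p<1/2$ and a fixed masking rate $0<q<1$; each member of a coalition consults her nearest neighbor in that coalition. Let $\rho^2=(1-q)(1-2p)^2$. We show that nonnegativity of all the values has a sharp threshold at $m=C(\rho)\,n^{2\rho^2}/(\log n)^{1+\rho^2}$, with an explicit constant. The worst-paid user is one of the most typical, ranking $n^{1-\rho^2+o(1)}$ in agreement with the type. We also find the limit law of the largest value. Finally, the expected value of a user is not monotone in her distance from the type, contrary to a proposition stated in the original paper.

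## 1 Introduction

A scheme that compensates people for their private information has to be one that they are willing to join. Kleinberg, Papadimitriou and Raghavan [8] suggested modeling the pooling of information as a coalitional game and using the Shapley value as the measure of fair compensation. In their first two examples an additional participant can do no harm, so nobody's value is negative. Their third example, collaborative filtering, is different. Each agent follows the advice of the agent who agrees with her most, and a newcomer can draw her away from a better adviser. An agent who does this often enough has a negative value: she is charged more than the whole benefit she gets from the system.

This danger is noted in [8], and a prior is adopted to exclude it, under which agents are noisy, partly hidden copies of a few well-separated types. Proposition 2.5 of [8] then states, without proof, that an agent's expected value is non-increasing in her distance from her type. One would conclude that if anybody has to pay, it is the eccentrics.

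In this paper we ask whether the prior does exclude negative values, and who receives them if it does not. For one type, fixed noise and masking rates, and at least $\log^{10}n$ items, we estimate the values of all $n$ agents simultaneously. Negative values occur when the number of items is below a sharp threshold, and the lowest values go to agents who are more typical than almost everyone else.

The cause is a selection effect of the kind described by Berkson [2]. An adviser is chosen for her opinions on the items her client knows, but she is useful for her opinions on the other items. An ordinary agent is rarely chosen. An extremely typical agent is chosen often and gives good advice. Between the two are agents who are typical enough to be chosen often, but mainly by clients who happen to know the items on which they conform best. On the remaining items their advice is worse than average.

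Several lines of work bear on this question. Jia et al. [6] and Bax [1] gave exact formulas for Shapley values of nearest-neighbor rules on a given data set, and our starting formula is a variant of theirs. The expected value of a data point among random companions is the distributional Shapley value of [4]. Tamine et al. [13] find the asymptotic value of one fixed player when the utility is a smooth function of a mean embedding; our game is not of that form, and we need the extremes over all players. That a few central points, or *hubs*, are the nearest neighbors of many others in high dimension is well known [11, 12], also in collaborative filtering [10]. Harmful hubs, users and data have been observed experimentally [7, 9, 12]. We know of no earlier result that determines the extreme Shapley values of a random nearest-neighbor game, or the threshold for their sign.

## 2 The Value of an Agent

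### The Game

There are $n$ agents and $m$ items. As in [8] we consider a single type, which we may take to be the all-ones vector $\mathbf 1$; we return to several types in Section 4. The true opinions $b'_{ij}$ are independent, equal to $-1$ with probability $p$ and to $1$ otherwise. Each is independently masked by $0$ with probability $q$, giving $b_{ij}$. By *row $i$* we mean the pair $(b_i',b_i)$. We write $h_i=b_i'-b_i$ for its hidden part.

Advice from $k$ is worth $u_{ik}=h_i\cdot b_k$ to agent $i$. She ranks the other agents by decreasing $b_i\cdot b_k$, with ties going to the smaller index, and $R_{ik}\in\{1,\dots,n-1\}$ is the rank she gives to $k$. Let $a_S(i)$ be her best-ranked agent in $S\setminus\{i\}$. Then
$$v(S)=\sum_{i\in S}u_{i,a_S(i)},$$
with $v(S)=0$ if $|S|\le1$. That advisers come from within $S$ is implicit in [8]; otherwise the game would be additive and nobody would be paid for advice. We write $\mathrm{Sh}_k$ for the Shapley value of $k$. Since $v(\{k\})=0$, she is willing to take part exactly when $\mathrm{Sh}_k\ge0$.

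**Throughout, $p\in(0,1/2)$ and $q\in(0,1)$ are fixed, $n\to\infty$, $L=\log n$ is the natural logarithm, and $m\ge L^{10}$.** Constants $c,C>0$ and those in $O(\cdot)$ depend only on fixed parameters. "With high probability" means with probability $1-o(1)$. A quantity is *negligible* if it is $O(e^{-cL^2})$, and an event is negligible if its probability is. Put
$$\kappa=1-q,\quad \mu=1-2p,\quad \beta=\kappa\mu,\quad \rho=\mu\sqrt\kappa,\quad s=\sqrt{1-\rho^2},\quad \sigma=s\sqrt\kappa .$$
Each $b_{ij}$ has mean $\beta$ and variance $\sigma^2$. The mean worth of advice and our unit for deviations from it are
$$M=\mathbb E u_{ik}=q\rho^2m,\qquad \tau=q\mu\sigma\sqrt m=q\rho s\sqrt m .$$
With $c_k=b_k-\beta\mathbf 1$, define
$$Z_k=\frac{\mathbf 1\cdot c_k}{\sigma\sqrt m},\qquad X_{ik}=\frac{b_i\cdot c_k}{\sigma\sqrt{\kappa m}},\qquad Y_{ik}=\frac{h_i\cdot c_k}{\tau}.$$
We call $Z_k$ the *typicality* of $k$: it is the standardized agreement of her announced opinions with the type. Agent $i$ ranks the others by $X_{ik}$, while $Y_{ik}$ measures the quality of their advice.

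Let $\xi$ be a standard normal variable, with density $\varphi$ and upper tail $\bar\Phi$. For $0<r<1$ set
$$\psi(y)=\int_0^1te^{-ty}\,dt,\qquad \omega(x)=\psi\big(n\bar\Phi(x)\big),$$
$$G_r(z)=n\,\mathbb E\,\omega\big(rz+\sqrt{1-r^2}\,\xi\big),\qquad F_r(z)=zG_r(z)-G_r'(z).$$
We drop the subscript when $r=\rho$. Informally, $G(z)$ is the number of clients that an agent of typicality $z$ wins when she arrives at a random time.

**Proposition 2.1** *Fix $\epsilon>0$. With high probability, every agent $k$ satisfies*
$$\big|\mathrm{Sh}_k-M-\tau F(Z_k)\big|\le\tau\big(C\,G(Z_k)/L+n^\epsilon\big).$$

Thus, up to the stated error, one number determines what an agent's information is worth. The rest of this section proves the proposition. We express the value through ranks, compute its expectation given the agent's own row, and show that the other rows hardly matter.

### Ranks

Let $w(j)=\frac1{j(j+1)}$ and $\tilde w(j)=\frac2{(j-1)j(j+1)}$. Generate the arrival order by independent uniform times in $[0,1]$. Agent $k$ becomes the adviser of $i$ on arrival with probability $\int_0^1t(1-t)^{R_{ik}-1}dt=w(R_{ik})$. She does so by displacing a given lower-ranked agent $l$ with probability $\int_0^1t^2(1-t)^{R_{il}-2}dt=\tilde w(R_{il})$. Her own adviser on arrival is $l$ with probability $w(R_{kl})$. Hence
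$$\mathrm{Sh}_k=\sum_{l\ne k}w(R_{kl})u_{kl}+\sum_{i\ne k}\Big[w(R_{ik})u_{ik}-\sum_{l:\,R_{il}>R_{ik}}\tilde w(R_{il})u_{il}\Big].\tag{1}$$

Write $u_{il}=M+\tau(H_i+Y_{il})$, where $H_i=(\beta\,h_i\cdot\mathbf 1-M)/\tau$. Since $\tilde w(j)=w(j-1)-w(j)$, the sums involving $M$ and $H_i$ telescope, and
$$\mathrm{Sh}_k=M+\tau(\Psi_k+E_k),\qquad \Psi_k=\sum_{i\ne k}\Big[w(R_{ik})Y_{ik}-\sum_{l:\,R_{il}>R_{ik}}\tilde w(R_{il})Y_{il}\Big],\tag{2}$$
where
$$E_k=\Big(1-\frac1n\Big)H_k+\sum_{i\neq k}\frac{H_i}{n(n-1)}+\sum_{l\ne k}w(R_{kl})Y_{kl}.$$
Each $H_i$ is a sum of $m$ independent centered terms of size $O(1/\sqrt m)$, and so is $Y_{kl}$ given row $k$. By Hoeffding's inequality, all $E_k$ are $O(L)$ outside a negligible event.

Call a row *regular* if each of the four possible values of $(b'_{ij},b_{ij})$ occurs in it a number of times within $L\sqrt m$ of its expectation. Irregularity is a negligible event. A regular row has $Z_k=O(L)$, $|b_k|^2=\kappa m(1+O(L^{-4}))$ and $|c_k|^2=\sigma^2m(1+O(L^{-4}))$.

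We use Cramér's theorem in the following form (see [3, Section 4]). If $X$ has variance $1$ and is a sum of $m$ independent centered terms of size $O(1/\sqrt m)$, then $\Pr(X\ge x)=\bar\Phi(x)(1+O((1+x^3)/\sqrt m))$ for $0\le x\le m^{1/6}$. Rescaling, and applying this to $\pm X$, shows that if the variance is $1+O(L^{-4})$ then
$$\Pr(X\ge x),\ \Pr(X>x)=\bar\Phi(x)\big(1+O(L^{-3})\big)\qquad\text{for all }x\le2\sqrt L.\tag{3}$$

We also need some properties of $\psi$ and $\omega$. From the defining integral, for $y\ge0$,
$$\psi(y)\ge c(1+y)^{-2},\qquad|\psi^{(j)}(y)|\le C(1+y)^{-2-j}\quad(0\le j\le3).\tag{4}$$
The function $\omega$ is increasing, and $cn^{-2}\le\omega\le1/2$. For $1\le j\le3$, the function $y(x)=n\bar\Phi(x)$ satisfies
$$|y^{(j)}(x)|\le Cn(1+|x|)^{j-1}\varphi(x)\le CL^{j/2}(1+y(x)).$$
The last step uses $y\ge n/2$ for $x<0$ and $\varphi(x)\le C(1+x)\bar\Phi(x)$ for $0\le x\le2\sqrt L$; for larger $x$ the middle expression is bounded. The chain rule now gives
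$$|\omega^{(j)}(x)|\le CL^{j/2}\omega(x)\qquad(0\le j\le3,\ x\in\mathbb R).\tag{5}$$

**Lemma 2.2** *(a) If row $i$ is regular, then $\mathbb E[w(R_{ik})\mid\text{rows }i,k]=(1+O(L^{-3}))\,\omega(X_{ik})$.*

*(b) Given row $k$, outside a negligible event, $R_{il}^{-2}\le CL^4\omega(X_{il})$ for all $i\ne k$ and $l\ne i$.*

*Proof.* Fix a regular row $i$ and a real $x$, and let $y=n\bar\Phi(x)$. The score $X_{il}$ of a fresh row $l$ satisfies (3). So if $\pi$ is either $\Pr(X_{il}\ge x)$ or $\Pr(X_{il}>x)$, then
$$n\pi=y+O(L^{-3})(1+y).\tag{6}$$
For $x>2\sqrt L$ this holds because $n\pi$ and $y$ are both $O(1/n)$, by monotonicity.

For (a), take $x=X_{ik}$. Then $R_{ik}-1$ lies between two $\mathrm{Bin}(n-2,\pi)$ variables, one for each choice of $\pi$. Moreover
$$\mathbb E\,w\big(1+\mathrm{Bin}(n-2,\pi)\big)=\int_0^1t(1-t\pi)^{n-2}dt.$$
For $0\le a\le1$ we have $e^{-na}(1-na^2)\le(1-a)^{n-2}\le e^{-(n-2)a}$. So the integral lies between $\psi(n\pi)-n\pi^2\psi''(n\pi)$ and $\psi((n-2)\pi)$. By (4) and (6), both bounds are $\psi(y)(1+O(L^{-3}))$.

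For (b), condition on rows $i,k,l$, with row $i$ regular, and take $x=X_{il}$. If $y\ge L^2$, the number of remaining rows with a higher score is binomial with mean at least $y/2$. It is therefore at least $y/4$ outside a negligible event. This gives $R_{il}\ge(1+y)/(2L^2)$, an inequality that is trivial when $y<L^2$. Now use (4) and a union bound. ∎

### The Expectation

We pass to Gaussian variables by Lindeberg's replacement method, keeping the errors relative. Say that $f:\mathbb R^2\to\mathbb R$ is *controlled* by a positive function $g$ if, for $0\le j\le3$, all partial derivatives of order $j$ of both $f$ and $g$ are $O(L^{j/2}g)$. In that case $g$ also controls itself.

**Lemma 2.3** *Let $V$ be a sum of $m$ independent random vectors in $\mathbb R^2$, each of length $O(1/\sqrt m)$. Let $N$ be Gaussian, with the same mean and with a covariance matrix within $O(L^{-4})$ of that of $V$. If $g$ controls $f$, then*
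$$\mathbb Ef(V)=\mathbb Ef(N)+O(L^{-3})\,\mathbb Eg(N).$$

*Proof.* Write $V$ as its mean plus centered summands, and replace these one at a time by independent centered Gaussians with the same covariances. Let $V^\circ$ be the current sum with the summand being replaced left out. The ratio $g(a+a')/g(a)$ lies between $e^{-C\sqrt L|a'|}$ and $e^{C\sqrt L|a'|}$. So, by Taylor's theorem, the replacement changes $\mathbb Ef$ by $O(L^{3/2}m^{-3/2})\,\mathbb Eg(V^\circ)$. By the same bound on the ratio, $\mathbb Eg(V^\circ)$ is within a constant factor of the mean of $g$ at the current sum.

Taking $f=g$ shows that the means of $g$ at all the intermediate sums agree up to a factor $1+O(L^{3/2}/\sqrt m)$. For general $f$ the total change is therefore $O(L^{3/2}/\sqrt m)=O(L^{-3})$ times any one of these means.

Finally, move the covariance linearly to that of $N$. Along this path the derivative of $\mathbb Ef$ is a combination of expected second derivatives with coefficients $O(L^{-4})$, so it is $O(L^{-3})\mathbb Eg$. Again apply this first to $g$ and then to $f$. ∎

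**Lemma 2.4** *If row $k$ is regular, then $\mathbb E[\Psi_k\mid\text{row }k]=F(Z_k)+O(G(Z_k)/L^2)$.*

*Proof.* The terms of (2) for displaced advisers have mean zero. To see this, condition on rows $i$ and $k$ and on all other agents' entries in the support of $b_i$. This determines the ranking made by $i$. For $l\ne i,k$, the variable $Y_{il}$ is a linear combination of centered entries of row $l$ outside that support, so its conditional mean is zero. Hence
$$\mathbb E[\Psi_k\mid\text{row }k]=(n-1)\,\mathbb E[w(R_{ik})Y_{ik}\mid\text{row }k].\tag{7}$$

Given row $k$, the vector $V=(X_{ik},Y_{ik})$ is a sum of independent contributions from the items. Since $b_{ij}h_{ij}=0$, we have $\mathrm{Cov}(b_{ij},h_{ij})=-q\mu\beta$. Thus
$$\mathbb EV=(\rho Z_k,Z_k),\qquad\mathrm{Var}\,X_{ik}=s^2\frac{|c_k|^2}{\sigma^2m},\qquad\mathrm{Cov}(X_{ik},Y_{ik})=-\rho\,\frac{|c_k|^2}{\sigma^2m}.$$
Let $N=(N_1,N_2)$ be Gaussian with this mean and with the covariance of $V$ multiplied by $\sigma^2m/|c_k|^2$.

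By (5), $f(x,y)=y\,\omega(x)$ is controlled by $g(x,y)=\sqrt{1+y^2}\,\omega(x)$. We have $\mathbb Eg(N)\le CL\,G(Z_k)/n$, because the event $|N_2|>CL$ makes a negligible contribution while $G/n\ge cn^{-2}$. Irregular rows $i$ also contribute negligibly, by Cauchy–Schwarz. Lemmas 2.2(a) and 2.3 therefore give
$$\mathbb E[w(R_{ik})Y_{ik}\mid\text{row }k]=\mathbb E[N_2\,\omega(N_1)]+O(L^{-2})\,G(Z_k)/n.$$
Gaussian integration by parts gives
$$\mathbb E[N_2\,\omega(N_1)]=Z_k\,\mathbb E\omega(N_1)-\rho\,\mathbb E\omega'(N_1)=F(Z_k)/n.$$
Since $|F(Z_k)|\le CL\,G(Z_k)$, the factor $n-1$ in (7) may be replaced by $n$. ∎

### Concentration

The terms of $\Psi_k$ are dependent, since one rival may compete with $k$ for many clients. We show that no single rival competes for enough of them to matter.

Fix $\theta$ with $1<\theta<\min(\sqrt2,1/\rho)$. Call a row *tame* if it is regular and its typicality is at most $\theta\sqrt{2L}$ in absolute value. By (3), all rows are tame with probability $1-O(n^{1-\theta^2})$. There is a constant $\delta>0$ such that, for large $n$,
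$$G(z)\le n^{1-2\delta}\qquad\text{for }z\le\theta\sqrt{2L}.\tag{8}$$
Indeed, pick $\theta'\in(\rho\theta,1)$. Then $\rho z+s\xi$ exceeds $\theta'\sqrt{2L}$ with probability at most $n^{-(\theta'-\rho\theta)^2}$, and below that level $\omega\le n^{-2(1-\theta'^2)+o(1)}$.

**Lemma 2.5** *Fix $\epsilon>0$ and a tame row $k$, and write $G=G(Z_k)$. Let $\Pr^*$ and $\mathbb E^*$ refer to the other rows, conditioned to be tame. Then, for large $n$,*
$$\Pr{}^*\big(|\Psi_k-\mathbb E^*\Psi_k|>G/L+n^\epsilon\big)=O(n^{-2}),\qquad\big|\mathbb E^*\Psi_k-\mathbb E[\Psi_k\mid\text{row }k]\big|\le\frac{1+G}L.$$

*Proof.* Under $\Pr^*$ the rows are still independent. The density of $\Pr^*$ with respect to the original law is at most $2$, so negligible events stay negligible and moment bounds persist. Let $t\ge2$ be a large constant.

Put $Y^*=\max_{i\ne k,\,l\ne i}|Y_{il}|$. Apply Hoeffding's inequality given row $i$ when $l\ne k$, and given row $k$ when $l=k$. This shows that $Y^*\le CL$ outside a negligible event, and that every fixed moment norm of $Y^*$ is $O(L)$.

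*Deleting one agent.* The $i$th term of $\Psi_k$ is the expected change, on the arrival of $k$, in the quality $Y_{i,a_S(i)}$ of the advice that $i$ receives. Here the quality counts as zero if $i$ is absent or alone. So this term is at most $2Y^*w(R_{ik})$ in absolute value. For $l\ne k$, let $\Psi^{(l)}$ be $\Psi_k$ computed with agent $l$ deleted, and let $U_l=\Psi_k-\Psi^{(l)}$. Then $\Psi^{(l)}$ does not depend on row $l$, and $|U_l|\le2nY^*$.

Let $i\ne k,l$ and $j=\max(R_{ik},R_{il})$. Suppose some agent other than $k$ and $l$, of rank less than $j$, arrives before $k$. That agent outranks $k$ or $l$, so the effect of $k$ on $i$ is the same with or without $l$. Thus the deletion matters only if $i$ and $l$ arrive before $k$ and $j-2$ specified agents arrive after her. This has probability $\tilde w(j)\le CR_{ik}^{-2}R_{il}^{-1}$. By Lemma 2.2(b), outside a negligible event,
$$|U_l|\le CL^7Q_l,\qquad\text{where }\ Q_l=\omega(X_{lk})+\sum_{i\ne k,l}\omega(X_{ik})\,\omega(X_{il})^{1/2}.\tag{9}$$

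*Two bounds on $Q_l$.* A sum of independent $[0,1]$-valued variables with total mean $a$ exceeds $2a+x$ with probability at most $e^{-x}$. By Lemma 2.3, $\mathbb E\omega(X_{ik})\le CG/n$. So $\Omega=\sum_{i\ne k}\omega(X_{ik})$ satisfies $\|\Omega\|_t\le C(1+G)$.

Outside a negligible event, $|c_k\cdot c_l|\le L\sqrt m$. Given such a tame row $l$, the vector $(X_{ik},X_{il})$ has, under the original law of row $i$, mean $(\rho Z_k,\rho Z_l)$ and covariance $s^2I+O(L^{-4})$. The function $\omega(x)\omega(y)^{1/2}$ controls itself. Lemma 2.3, Jensen's inequality and (8) give
$$\mathbb E\big[\omega(X_{ik})\omega(X_{il})^{1/2}\mid\text{rows }k,l\big]\le C\,\frac Gn\Big(\frac{G(Z_l)}n\Big)^{1/2}\le Cn^{-1-\delta}G.$$
These terms are independent for different $i$. Hence, outside a $\Pr^*$-negligible event,
$$Q_l\le CL^2A,\qquad\text{where }A=1+n^{-\delta}G.\tag{10}$$

Next let $\mathbb E_l$ average over row $l$ alone, under $\Pr^*$. For a regular row $i$, Lemma 2.3 and (4) give
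$$\mathbb E_l\,\omega(X_{il})^{1/2}\le C\,\mathbb E\,\omega(\xi)^{1/2}=\frac Cn\int_0^n\psi(y)^{1/2}dy\le\frac{CL}n.$$
Therefore
$$\mathbb E_lQ_l\le C(G+L\Omega)/n.\tag{11}$$
Combine (9)–(11), using $|U_l|\le2nY^*$ and Cauchy–Schwarz on the negligible events. With norms taken under $\Pr^*$, we get
$$\|U_l\|_t\le CL^9A,\qquad\|\mathbb E_lU_l^2\|_{t/2}\le CL^{17}A(1+G)/n.$$

*Exposing the rows.* Reveal the rows $l\ne k$ in order, with filtration $(\mathcal F_l)$. Since $\Psi^{(l)}$ does not depend on row $l$, the martingale differences of $\Psi_k$ are
$$D_l=\mathbb E^*[U_l\mid\mathcal F_l]-\mathbb E^*[U_l\mid\mathcal F_{l-1}].$$
By Jensen's inequality, $\|D_l\|_t\le2\|U_l\|_t$ and $\|\mathbb E^*[D_l^2\mid\mathcal F_{l-1}]\|_{t/2}\le\|\mathbb E_lU_l^2\|_{t/2}$. Rosenthal's inequality for martingales [5, Theorem 2.12] states that
$$\Big\|\sum_lD_l\Big\|_t\le C_t\Big(\Big\|\sum_l\mathbb E^*[D_l^2\mid\mathcal F_{l-1}]\Big\|_{t/2}^{1/2}+\Big(\sum_l\|D_l\|_t^t\Big)^{1/t}\Big).$$
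As $A\le1+G$, the right side is at most $CL^9n^{1/t}\sqrt{A(1+G)}$. By Markov's inequality, with probability $1-O(n^{-2})$,
$$|\Psi_k-\mathbb E^*\Psi_k|\le L^9n^{3/t}\big(\sqrt{1+G}+n^{-\delta/2}(1+G)\big).$$
The first term is at most $(1+G)/(2L)+L^{19}n^{6/t}$. Taking $t>6/\min(\delta,\epsilon)$ proves the first claim.

For the second claim, work under the original law given row $k$. We have $|\Psi_k|\le CL^5\Omega$ outside a negligible event, and $|\Psi_k|\le nY^*$ always. So $\|\Psi_k\|_2\le CL^5(1+G)$. Conditioning on an event of probability $1-\eta\ge1/2$ changes the mean by at most $C\sqrt\eta\,\|\Psi_k\|_2$, and here $\eta=O(n^{1-\theta^2})$. ∎

Proposition 2.1 now follows from (2), Lemma 2.4, Lemma 2.5 with $\epsilon/2$ in place of $\epsilon$, and a union bound over $k$ on the event that all rows are tame.

## 3 Three Consequences

It remains to understand the function $F$. Let $\zeta>0$ solve $n\varphi(\zeta)=\zeta$. Then $\zeta\sim\sqrt{2L}$ and $e^{\zeta^2}\sim n^2/(4\pi L)$, and $\zeta$ is roughly the largest typicality in the population. Let $\gamma$ be Euler's constant, and for $-1<\alpha<1$ put
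$$J(\alpha)=\int_0^\infty y^{-\alpha}\psi(y)\,dy=\frac{\Gamma(1-\alpha)}{1+\alpha}.$$
Thus $J(0)=1$ and $J'(0)=\gamma-1$.

**Lemma 3.1** *Fix $0<r\le\rho$ and let $s_r=\sqrt{1-r^2}$.*

*(a) $G_r$ is increasing, $G_r(z)\le e^{z^2/2}/s_r$, and $|F_r(z)|\le(|z|+C\sqrt L)\,G_r(z)$.*

*(b) Put $a=z-r\zeta$ and $\alpha=ra/(s_r^2\zeta)$. Uniformly for $r\zeta-1\le z\le\theta\sqrt{2L}$,*
$$G_r(z)\sim\frac{J(\alpha)}{s_r}\exp\Big(\frac{z^2}2-\frac{a^2}{2s_r^2}\Big),\qquad F_r(z)=\frac{G_r(z)}{s_r^2\zeta}\Big(a\zeta-r\frac{J'(\alpha)}{J(\alpha)}+o(1)\Big).$$

*(c) Put*
$$W=r\zeta(z-r\zeta)+(1-\gamma)r^2,\qquad\Delta_r=\frac{\exp\big(r^2\zeta^2/2-1-(1-\gamma)r^2\big)}{r\,s_r^3\,\zeta}=n^{r^2+o(1)}.$$
*Let $W_0$ be any sufficiently large constant. Uniformly for $|z|\le\theta\sqrt{2L}$, a quantity of the form $F_r(z)+O(G_r(z)/L)$ equals $\Delta_r(We^{W+1}+o(1))$ if $W\le W_0$, and is positive for large $n$ if $W>W_0$.*

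*Proof.* Let $\nu(dx)=n\omega(x)\varphi(x)\,dx$, a measure of total mass $\int_0^n\psi\le1$. The identity $\varphi(z)\varphi((x-rz)/s_r)=\varphi(x)\varphi((z-rx)/s_r)$ gives
$$G_r(z)=\frac{e^{z^2/2}}{s_r}\int e^{-(z-rx)^2/2s_r^2}\,\nu(dx),\qquad F_r(z)=\frac{e^{z^2/2}}{s_r^3}\int(z-rx)\,e^{-(z-rx)^2/2s_r^2}\,\nu(dx).\tag{12}$$
Part (a) follows from this, from (5), and from the monotonicity of $\omega$.

For (b), substitute $x=\zeta+u/\zeta$. In the variable $u$, the measure $\nu$ has density $\psi(y)\,e^{-u-u^2/2\zeta^2}$, where $y=n\bar\Phi(x)$. For fixed $u$ this tends to $\psi(e^{-u})e^{-u}$. We bound it in three ranges.

- For $u\ge0$ it is at most $e^{-u}$.
- For $-\zeta^2\le u<0$ we have $y\ge cn\varphi(x)/\zeta=ce^{-u-u^2/2\zeta^2}$. By (4) the density is at most $Ce^{-|u|/2}$.
- For $u<-\zeta^2$ we have $y\ge n/2$. The density is at most $C\varphi(x)/n\le Ce^{-(x^2+\zeta^2)/2}\le Ce^{-|u|/3}$.

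In (12) we have $z-rx=a-ru/\zeta$ and
$$e^{-(z-rx)^2/2s_r^2}=e^{-a^2/2s_r^2}\;e^{\alpha u}\;e^{-r^2u^2/(2s_r^2\zeta^2)}.$$
On the given range, $-o(1)\le\alpha\le r(\theta-r)/(1-r^2)+o(1)$, and $r(\theta-r)/(1-r^2)<1$ because $r\theta<1$. By dominated convergence, the product of the last two factors has $\nu$-integral $J(\alpha)+o(1)$, uniformly in $\alpha$. With an extra factor $u$ the integral is $J'(\alpha)+o(1)$. This proves (b).

For (c), first let $z\ge r\zeta-1$. The error $O(G_r/L)$ is absorbed by the $o(1)$ in (b). Since $J'/J$ is bounded on our range, positivity for $W>W_0$ follows. If $W\le W_0$ then $\alpha=o(1)$, and (b) gives the value
$$(1+o(1))\,\Delta_r\,(W+o(1))\,e^{W+1}\,e^{-r^2a^2/2s_r^2}.$$
The last factor may be dropped, since $a^2\le C(1+W^2)/\zeta^2$ and $(1+|W|^3)e^W$ is bounded for $W\le W_0$.

If $z<r\zeta-1$, then (a) and (b) bound the quantity in absolute value by $C\sqrt L\,G_r(r\zeta-1)=o(\Delta_r)$. In this range $We^{W+1}=o(1)$ as well. ∎

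### The Worst Paid

Define
$$m^*=\frac{e^{-2-2(1-\gamma)\rho^2}}{2\,(4\pi)^{\rho^2}\rho^4(1-\rho^2)^2}\cdot\frac{n^{2\rho^2}}{(\log n)^{1+\rho^2}},$$
and rescale typicality as $W_k=\rho\zeta(Z_k-\rho\zeta)+(1-\gamma)\rho^2$. We can now answer the question with which we began.

**Proposition 3.2** *The following hold with high probability.*

*(a) The smallest Shapley value is*
$$\min_k\mathrm{Sh}_k=M\Big(1-(1+o(1))\sqrt{m^*/m}\Big).$$
*In particular, for fixed $\epsilon>0$, all values are positive if $m\ge(1+\epsilon)m^*$, and some value is negative if $m\le(1-\epsilon)m^*$.*

*(b) For any constant $W_0$, uniformly over the agents with $W_k\le W_0$,*
$$\mathrm{Sh}_k=M\Big(1+\big(W_ke^{W_k+1}+o(1)\big)\sqrt{m^*/m}\Big).$$
*The worst-paid agent has $W_k=-1+o(1)$, and her rank in decreasing order of typicality is $n^{1-\rho^2+o(1)}$.*

*(c) Fix $0<\epsilon<1/2$ and suppose $m\ge n^\epsilon$. Then every agent outside the most typical fraction $m^{-1/2+\epsilon}$ of the population receives $(1+o(1))M$.*

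In other words, once the number of items is polynomial in $n$, the eccentrics receive essentially an equal share. Any agent who would refuse to join belongs to a small and highly typical minority.

*Proof.* Substituting $\zeta^2\sim2L$ and $e^{\zeta^2}\sim n^2/(4\pi L)$ gives $\tau\Delta_\rho\sim M\sqrt{m^*/m}$. Apply Proposition 2.1 with error exponent $\rho^2/2$, and then Lemma 3.1(c). This yields the formula in (b). It also shows that, for large $W_0$, agents with $W_k>W_0$ receive at least $M-o(\tau\Delta_\rho)$.

The function $We^{W+1}$ has its unique minimum, equal to $-1$, at $W=-1$, and tends to $0$ as $W\to-\infty$. By (3), each agent independently has $|W_k+1|\le1/L$ with probability $n^{-\rho^2+o(1)}$. Since $\rho<1$, some agent does so with high probability. This proves (a) and locates the minimizer. The numbers of agents with $W_k\ge0$ and with $W_k\ge-2$ are binomial with means $n^{1-\rho^2+o(1)}$, which gives her rank.

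For (c), consider a tame agent with $Z_k\le\sqrt{(1-\epsilon)\log m}$. Lemma 3.1(a) gives $|F(Z_k)|+G(Z_k)\le C\sqrt L\,m^{(1-\epsilon)/2}$. By Proposition 2.1 with error exponent $\epsilon/4$, her value is $M+o(m)$. By (3), the expected number of tame agents with larger typicality is $O(nm^{-(1-\epsilon)/2})$. Markov's inequality completes the proof. ∎

### The Best Paid

The largest shortfall below $M$ is asymptotically deterministic, because many agents come close to it. The largest premium remains random.

**Proposition 3.3** *Let $\alpha=\rho/(1+\rho)$ and*
$$B=q\,\frac{\alpha\,\Gamma(1-\alpha)}{1+\alpha}\,\sqrt{2m\log n}\,\Big(\frac{n^2}{4\pi\log n}\Big)^{\alpha}.$$
*For every $x>0$, $\ \Pr(\max_k\mathrm{Sh}_k\le M+xB)\to\exp(-x^{-1/\alpha})$.*

Since $2\alpha>\rho^2$, the best-paid agent receives polynomially many times the equal share $M$ whenever $m\le m^*$.

*Proof.* Write $\max_kZ_k=z^*=\zeta+V/\zeta$. By (3), $n\Pr(Z_k>\zeta+u/\zeta)\to e^{-u}$, so $\Pr(V\le u)\to\exp(-e^{-u})$.

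For bounded $V$, at $z=z^*$ we have $a=(1-\rho)\zeta+V/\zeta$. The parameter $\alpha$ of Lemma 3.1(b) then tends to $\rho/(1+\rho)$, and
$$\frac{z^2}2-\frac{a^2}{2s^2}=\frac{\rho}{1+\rho}\,(\zeta^2+V)+o(1).$$
Hence $\tau F(z^*)\sim Be^{\alpha V}$, and the error in Proposition 2.1 is $o(B)$ for every agent.

No other agent does asymptotically better. For $\rho\zeta-1\le z\le z^*$, Lemma 3.1(b) and the monotonicity of $G$ give
$$F(z)\le G(z^*)\,(z^*-\rho\zeta+o(1))/s^2\sim F(z^*).$$
For smaller $z$ in the tame range, Lemma 3.1(c) gives $F(z)=o(\Delta_\rho)$. Thus $(\max_k\mathrm{Sh}_k-M)/B-e^{\alpha V}\to0$ in probability. ∎

### Distance from the Type

Proposition 2.5 of [8] concerns the expected value of an agent given the distance $d$ from her *true* opinions $b_k'$ to the type. Averaging over her mask weakens the effect we have found, but does not remove it. Put
$$\lambda=\sqrt{\frac{\kappa-\rho^2}{1-\rho^2}}\in(0,1),\qquad r=\lambda\rho.$$

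**Proposition 3.4** *For large $n$ there are integers $0<d_1<d_2=\lfloor pm\rfloor$ such that, for every agent $k$,*
$$\mathbb E[\mathrm{Sh}_k\mid d=d_1]=M-n^{r^2+o(1)}\sqrt m,\qquad\mathbb E[\mathrm{Sh}_k\mid d=d_2]=M+O(\sqrt m\log n).$$
*In particular, the expected Shapley value is not a non-increasing function of $d$.*

*Proof.* By symmetry among the items, we may condition on $b_k'$ itself. Let $T=(pm-d)/\sqrt{mp(1-p)}$, and suppose $|T|\le\sqrt{2L}$. All expectations below are conditional on $b'_k$. We have $\mathbb Ec_{kj}=\kappa(b'_{kj}-\mu)$ and $\kappa^2(1-\mu^2)=\lambda^2\sigma^2$, so
$$\sum_j\mathbb Ec_{kj}=\lambda T\sigma\sqrt m,\qquad\sum_j\mathbb Ec_{kj}^2=\sigma^2m(1+O(L^{-4})),\qquad\sum_j(\mathbb Ec_{kj})^2=\lambda^2\sigma^2m(1+O(L^{-4})).$$
The vector $(X_{ik},Y_{ik})$ is again a sum of independent contributions from the items. Its mean is $(rT,\lambda T)$. Up to $O(L^{-4})$ its covariance is a constant matrix, with $\mathrm{Var}\,X_{ik}=1-r^2$ and $\mathrm{Cov}(X_{ik},Y_{ik})=-\lambda r$.

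Identity (7) and Lemma 2.2(a) hold for every row $k$. So the proof of Lemma 2.4 applies with a Gaussian $N$ having these moments, for which
$$\mathbb E[N_2\,\omega(N_1)]=\lambda T\,\mathbb E\omega(N_1)-\lambda r\,\mathbb E\omega'(N_1)=\lambda F_r(T)/n.$$
Also $\mathbb EH_k=O(\sqrt L)$, so Hoeffding's inequality gives $\mathbb E|E_k|=O(L)$. Therefore
$$\mathbb E[\mathrm{Sh}_k\mid d]=M+\tau\big(\lambda F_r(T)+O(G_r(T)/L^2+L)\big).$$

At $d=d_2$ we have $T=o(1)$, and Lemma 3.1(a) gives the second estimate. Consecutive values of $d$ change $T$ by $O(1/\sqrt m)=o(1/\zeta)$. So we can choose $d_1$ for which $z=T$ has $W=-1+o(1)$ in Lemma 3.1(c). Then $T\sim r\zeta$, which implies $0<d_1<d_2$, and the expectation is $M-(1+o(1))\lambda\tau\Delta_r$. ∎

There is also a counterexample that can be checked by hand, although it lies outside our standing assumption on $m$ and relies on the tie-breaking rule. Take $m=2$, $p=q=1/10$ and $k=1$. If $b_1$ agrees with $b_i$ on the support of $b_i$, then $R_{i1}=1$. Otherwise each further agent outranks agent 1 with probability bounded away from zero, so $w(R_{i1})$ has conditional mean $O(n^{-2})$. By (2) and (7),
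$$\mathbb E[\mathrm{Sh}_1\mid b_1'=(x,y)]=\tfrac n2\,q\beta\big[(x-\mu)A_y+(y-\mu)A_x\big]+O(1).$$
Here $A_{1}=q+\kappa^2(1-p)=0.829$ and $A_{-1}=q+\kappa^2p=0.181$ are the probabilities that a single item meets the agreement condition. The expectation is about $-0.052n$ for $d=1$, but about $-0.023n$ for $d=2$.

## 4 Discussion

The threshold does not depend on there being only one type. Suppose there is a fixed number of well-separated types, each with $\Theta(n)$ agents. By Hoeffding's inequality, with high probability everybody ranks all agents of her own type first. Every term of (1) that involves two types then has its weight evaluated at a rank of order $n$, and these terms total $O(m/n)$. So each value is within $o(M)$ of the value in the game of that type alone. The threshold is therefore $m^*$, evaluated at the size of the largest type.

Within a type, the search for a nearest neighbor gains nothing on average. By the conditioning argument in Lemma 2.4, $\mathbb Ev(S)=|S|M$ whenever $|S|\ge2$. The same expected payoff results if each agent averages the advice of all the others, which gives the game
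$$v^\circ(S)=\frac1{|S|-1}\sum_{i,l\in S,\ i\ne l}u_{il}.$$
After subtracting the symmetric game $\mathbb Ev$, every marginal contribution in $v^\circ$ is at most $3\max|u_{il}-M|$ in absolute value. So with high probability every agent receives $M+O(L\sqrt m)>0$. Moreover, conditioning on an agent's distance $d$ adds $4q\beta(pm-d)$ to the expected worth of each coalition of size at least two that contains her. Her expected value is thus $M+4q\beta(1-1/n)(pm-d)$, which decreases in $d$. The conclusion drawn in [8] is therefore correct for averaged advice, and its failure comes from letting each agent select her adviser.

Our results are asymptotic, and they leave open the range $m<\log^{10}n$ as well as masking rates that tend to one. It would also be interesting to know how many advisers each agent must consult before nobody has a reason to stay out.
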